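# A Short Proof of Exact SDP Relaxation for SOS-Convex Semidefinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar and Li proved that minimizing an SOS-convex polynomial subject to a feasible linear matrix inequality has an exact semidefinite programming (SDP) relaxation, provided that a cone associated with the constraint is closed. We give a short, self-contained proof of their theorem under the same hypotheses. Reflection through a feasible point shows that the cone of sum of squares certificates is closed. One separation and a one-variable convexity argument then complete the proof. No use is made of Fenchel duality, of an existence theorem for minimizers of convex polynomials, or of integrals of sum of squares matrices. As in the original theorem, neither strict feasibility nor the existence of a minimizer is assumed.

**Key words.** Polynomial optimization, semidefinite programming, SOS-convex polynomials, sums of squares, closed cone condition.

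## 1 Introduction

Sums of squares give lower bounds for polynomial optimization problems that can be computed by semidefinite programming. For SOS-convex data, the first of these bounds is often the optimal value. Lasserre [9, Theorem 3.3] proved this for SOS-convex inequality constraints, assuming the Slater condition and the existence of a minimizer. Jeyakumar and Li [7, Theorem 3.1] treated a feasible linear matrix inequality constraint and assumed only that an associated cone $D$ is closed.

The proof in [7] has four steps. Fenchel's duality theorem produces a dual vector. A separation argument with two cases identifies the closure of $D$ with the epigraph of the support function of the feasible set, which turns that vector into a multiplier. A theorem of Belousov and Klatte [1] shows that the Lagrangian has a minimizer. Finally, a lemma of Helton and Nie [4, Lemma 8], proved by integrating the Hessian, shows that the Lagrangian minus its minimum is a sum of squares. The same passage from duality to attainment to a sum of squares is used for robust problems in [8].

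Another approach rests on Lasserre's Jensen inequality [9, Theorem 2.6], which he derived from the integration lemma [4, Lemma 7]. Huang and Nie [5, Section 3] apply it to moment relaxations of SOS-convex matrix inequalities, and pass to the sum of squares side under strict feasibility. The argument closest to ours is due to Guo, Guo and Li [2, Lemma 3.1]. They separate a polynomial from the closed cone of sums of squares, normalize the separating functional after a small perturbation, and apply Jensen's inequality. This shows that an SOS-convex polynomial that is nonnegative on all of $\mathbb{R}^n$ is a sum of squares.

The shortest route to the theorem that we know from the literature keeps the first two steps of [7] and replaces the last two by [2, Lemma 3.1]. It still needs three separation arguments, counting the one behind Fenchel's theorem, as well as the closedness of the sum of squares cone and the integration lemma. We simplify it in two ways.

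First, we apply the separation argument of [2] directly to the constrained problem, so that the first two steps of [7] disappear. This requires the whole cone of certificates to be closed. We prove that by adding one inequality to the usual proof that the sum of squares cone is closed.

Second, we obtain Jensen's inequality by applying the linear functional to the line restriction used in [4] before any integration takes place. What remains is a convex polynomial in one variable, and the integration lemma is not needed.

The theorem belongs to [7] and the Jensen inequality to [9]. Our contribution is the proof, whose only outside tools are elementary linear algebra and calculus, the Bolzano–Weierstrass theorem, and the separation of a point from a closed convex cone.

Section 2 fixes notation and proves two lemmas. Section 3 proves the theorem. Section 4 records why the closed cone condition cannot be weakened.

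## 2 Preliminaries on Sums of Squares and SOS-Convexity

Let $S^m$ be the space of real symmetric $m\times m$ matrices and $S^m_+$ its positive semidefinite cone. For an even integer $d\ge 0$, let $V$ be the space of real polynomials in $x=(x_1,\dots,x_n)$ of degree at most $\max\{d,1\}$. Let $\Sigma^2_d\subset V$ be the convex cone of sums of squares of degree at most $d$.

Let $v(x)\in\mathbb{R}^N$ be the vector of all monomials of degree at most $d/2$. Then

$$\Sigma^2_d=\{\|Pv\|^2 : P\in\mathbb{R}^{N\times N}\}. \tag{2.1}$$

Indeed, leading forms of squares cannot cancel, so each element of $\Sigma_d^2$ equals $\|Rv\|^2$ for some rectangular matrix $R$, and we may take $P=(R^TR)^{1/2}$.

**Definition 2.1. (SOS-Convexity)** [4] *A real polynomial $f$ is SOS-convex if $\nabla^2 f(x)=H(x)H(x)^T$ for some real matrix polynomial $H$.*

We use the separation theorem in the following form [11, Corollary 11.7.1]. If $C\subset V$ is a nonempty closed convex cone and $p\in V\setminus C$, then some linear functional $L$ on $V$ is nonnegative on $C$ and has $L(p)<0$.

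**Lemma 2.1. (Closedness by Reflection)** *Let $A\subset V$ be a closed set of affine functions, all nonnegative at a common point $a\in\mathbb{R}^n$. Then $\Sigma^2_d+A$ is closed.*

*Proof.* Suppose that $p_k=\|P_kv\|^2+\ell_k\to p$, with $P_k\in\mathbb{R}^{N\times N}$ and $\ell_k\in A$. Since $\ell_k$ is affine, $\ell_k(x)+\ell_k(2a-x)=2\ell_k(a)\ge0$. Hence

$$\|P_kv(x)\|^2\le p_k(x)+p_k(2a-x)\qquad\text{for all }x\in\mathbb{R}^n. \tag{2.2}$$

For each $x$, the right side converges, so $(P_kv(x))_k$ is bounded. The vectors $v(x)$ span $\mathbb{R}^N$ because monomials are linearly independent. Thus $(P_k)$ is bounded, and $P_k\to P$ along a subsequence. Along it, $\ell_k\to p-\|Pv\|^2$, and this limit lies in $A$. So $p\in\Sigma^2_d+A$. □

**Lemma 2.2. (Jensen's Inequality)** [9] *Let $f$ be SOS-convex with $\deg f\le d$. Let $L$ be a linear functional on $V$ that is nonnegative on $\Sigma^2_d$ and has $L(1)=1$. Put $u=(L(x_1),\dots,L(x_n))$. Then $f(u)\le L(f)$.*

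*Proof.* The expression $f(u+t(x-u))$ is a polynomial in $t$ whose coefficients are polynomials in $x$ of degree at most $d$. Applying $L$ to these coefficients gives a real polynomial

$$\varphi(t)=L\big(f(u+t(x-u))\big),$$

and differentiation in $t$ commutes with $L$. With $\nabla^2f=HH^T$, we get

$$\varphi'(0)=L\big(\nabla f(u)^T(x-u)\big)=0,\qquad \varphi''(t)=L\big(\|H(u+t(x-u))^T(x-u)\|^2\big)\ge0.$$

So $\varphi$ is smallest at $t=0$, and $f(u)=\varphi(0)\le\varphi(1)=L(f)$. □

**Remark 2.1. (Related Closedness Results)** Proving closedness by bounding the squares in a representation is a standard method. It is used for truncated quadratic modules of sets with nonempty interior; see, for example, [10]. Inequality (2.2) supplies the bound from a single feasible point. When $A$ is a convex cone, Lemma 2.1 can also be deduced from the closedness of $\Sigma_d^2$ and the general criterion [11, Corollary 9.1.3]. The pattern of closedness, separation and perturbation also appears in noncommutative Positivstellensätze [3].

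## 3 Exact Relaxation of SOS-Convex Semidefinite Programs

Given $F_0,\dots,F_n\in S^m$, put $F(x)=F_0+\sum_{i=1}^n x_iF_i$ and $K=\{x\in\mathbb{R}^n:F(x)\succeq0\}$. We study the problem

$$(P)\qquad \inf_{x\in K} f(x)$$

and its relaxation

$$(R)\qquad \max_{\mu\in\mathbb{R},\,Z\in S^m_+}\{\mu : f-\operatorname{Tr}[ZF(\cdot)]-\mu\in\Sigma^2_d\},$$

where $d$ is the least even integer with $d\ge\deg f$. By (2.1), with $P^TP$ as a matrix variable, $(R)$ is a semidefinite program. We call $(R)$ *exact* if the two optimal values agree and $(R)$ attains its value whenever that value is finite. An infeasible maximization problem has value $-\infty$.

The constraint qualification of [7] is the closedness of the convex cone

$$D=\big\{\big(-\operatorname{Tr}[ZF_1],\dots,-\operatorname{Tr}[ZF_n],\ \operatorname{Tr}[ZF_0]+r\big): Z\in S^m_+,\ r\ge0\big\}\subset\mathbb{R}^{n+1}.$$

The map sending $(w,\alpha)$ to the function $x\mapsto\alpha-w^Tx$ is a linear isomorphism from $\mathbb{R}^{n+1}$ onto the affine functions. It carries $D$ onto

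$$A=\{\operatorname{Tr}[ZF(\cdot)]+r : Z\in S^m_+,\ r\ge0\}.$$

So $D$ is closed if and only if $A$ is closed. Every member of $A$ is nonnegative on $K$.

**Theorem 3.1. (Exact SDP Relaxation)** [7, Theorem 3.1] *Let $f$ be an SOS-convex polynomial. Assume that $K\ne\emptyset$ and that $D$ is closed. Then $(R)$ is exact:*

$$\inf_{x\in K}f(x)=\max_{\mu\in\mathbb{R},\,Z\in S^m_+}\{\mu : f-\operatorname{Tr}[ZF(\cdot)]-\mu\in\Sigma^2_d\}.$$

*Proof.* Fix $a\in K$ and let $\beta=\inf_K f$. If $(\mu,Z)$ is feasible for $(R)$, then $f\ge\mu$ on $K$, so $\mu\le\beta$. This settles the case $\beta=-\infty$, and we now assume that $\beta$ is finite. It suffices to show that

$$f-\beta\in C:=\Sigma^2_d+A.$$

Indeed, the constant $r\ge 0$ can be absorbed into the sum of squares, which gives a feasible pair $(\beta,Z)$.

Suppose that $f-\beta\notin C$. By Lemma 2.1 the convex cone $C$ is closed, so there is a linear functional $L$ on $V$ with

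$$L\ge0\ \text{ on } C,\qquad L(f-\beta)<0.$$

Evaluation at $a$ is also nonnegative on $C$. Adding a small positive multiple of it to $L$ preserves both properties, and makes $L(1)>0$ because $1\in C$. After scaling, $L(1)=1$.

Let $u=(L(x_1),\dots,L(x_n))$. For every $Z\in S^m_+$,

$$\operatorname{Tr}[ZF(u)]=L\big(\operatorname{Tr}[ZF(\cdot)]\big)\ge0.$$

Taking $Z=zz^T$ for $z\in\mathbb{R}^m$ shows that $F(u)\succeq0$, so $u\in K$. Lemma 2.2 now gives

$$\beta\le f(u)\le L(f)<\beta,$$

a contradiction. □

**Remark 3.1. (Use of the Hypotheses)** The closedness of $D$ is used only through Lemma 2.1, and SOS-convexity only in the inequality $\varphi''\ge0$. The results of [7] on fractional programs and saddle points (Theorems 4.1 and 5.1 there) are deduced from Theorem 3.1, so they inherit the shorter proof.

The next example, adapted from [7, Example 3.2], shows that the theorem reaches problems that are not strictly feasible and have no minimizer.

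**Example 3.1. (No Slater Point and No Minimizer)** Let $f(x)=x_1^4+(x_3-1)^2$ on $\mathbb{R}^3$, and let

$$F(x)=\begin{pmatrix}x_1&1&0&0\\1&x_2&0&0\\0&0&x_3&0\\0&0&0&-x_3\end{pmatrix}.$$

Then $f$ is SOS-convex and $F(x)$ is never positive definite. On $K=\{x:x_1>0,\ x_1x_2\ge1,\ x_3=0\}$, the infimum of $f$ is $1$ and is not attained. The cone

$$A=\{x\mapsto b^Tx+c : b\in\mathbb{R}^3,\ b_1,b_2\ge0,\ c\ge-2\sqrt{b_1b_2}\}$$

is closed, so Theorem 3.1 applies. An optimal solution of $(R)$ is $\mu=1$, $Z=\operatorname{diag}(0,0,0,2)$, since $f(x)-\operatorname{Tr}[ZF(x)]-1=x_1^4+x_3^2$.

## 4 Characterization of Exactness by the Closed Cone Condition

For a feasible constraint, no weaker condition guarantees exactness for all SOS-convex objectives. We include the standard argument for completeness. For necessary and sufficient conditions of this kind in Lagrangian duality, see [6].

**Corollary 4.1. (Weakest Condition for Exactness)** *Assume that $K\neq\emptyset$. The following are equivalent.*

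(i) *The cone $D$ is closed.*

(ii) *The relaxation $(R)$ is exact for every SOS-convex polynomial $f$.*

(iii) *The relaxation $(R)$ is exact for every affine function $f$.*

*Proof.* [(i) ⇒ (ii)] This is Theorem 3.1.

[(ii) ⇒ (iii)] Affine functions are SOS-convex.

[(iii) ⇒ (i)] Let $\ell$ lie in the closure of $A$. Then $\ell$ is affine and nonnegative on $K$, so $\beta=\inf_K\ell$ is finite and nonnegative. By (iii), $\ell-\operatorname{Tr}[ZF(\cdot)]-\beta$ is a sum of squares for some $Z\in S^m_+$. Being affine and nonnegative on $\mathbb{R}^n$, it is a constant $r\ge0$. Hence $\ell=\operatorname{Tr}[ZF(\cdot)]+(\beta+r)\in A$. So $A$ is closed, and therefore $D$ is closed. □

## References

[1] E. G. Belousov and D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, *Comput. Optim. Appl.*, **22** (2002), 37–48.

[2] F. Guo, Y. Guo and G. Li, Theorems of the alternative and nonnegativity certificates for systems of Jensen-type polynomials with universal quantifiers, preprint (2026), arXiv:2611.23656.

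[3] J. W. Helton, I. Klep and S. McCullough, The convex Positivstellensatz in a free algebra, *Adv. Math.*, **231** (2012), 516–534.

[4] J. W. Helton and J. Nie, Semidefinite representation of convex sets, *Math. Program.*, **122** (2010), 21–64.

[5] L. Huang and J. Nie, Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization, arXiv:2403.17241 (2024).

[6] V. Jeyakumar, A note on strong duality in convex semidefinite optimization: necessary and sufficient conditions, *Optim. Lett.*, **2** (2008), 15–25.

[7] V. Jeyakumar and G. Li, Exact SDP relaxations for classes of nonlinear semidefinite programming problems, *Oper. Res. Lett.*, **40** (2012), 529–536.

[8] V. Jeyakumar, G. Li and J. Vicente-Pérez, Robust SOS-convex polynomial programs: exact SDP relaxations, arXiv:1307.5386 (2013).

[9] J. B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, *SIAM J. Optim.*, **19** (2009), 1995–2014.

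[10] V. Powers and C. Scheiderer, The moment problem for non-compact semialgebraic sets, *Adv. Geom.*, **1** (2001), 71–88.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
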